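\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\e}{\mathsf e}
\newcommand{\err}{\operatorname{err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Uniform Approximation Beyond Fading Memory\\ and the Linear Recurrent Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear recurrent networks with input-dependent transitions are universal on bounded horizons, and on unbounded horizons for targets with fading memory. It is determined here when they can replace a nonexpansive nonlinear network $z_t=\sigma(Wz_{t-1}+u_t)$, with $\sigma$ the hard tanh and $\|W\|\le1$, uniformly over all lengths. One layer suffices if $W$ has no eigenvalue of modulus one. Exactly two layers are needed if it has such eigenvalues and all are roots of unity. In every other case no depth and no width bring the error below one. The linear networks have bounded states, but may use dense matrices, arbitrary continuous gates and exact real arithmetic. We also show that the best uniform error for the running maximum with layer dimensions $d_1,\dots,d_L$ is exactly $\frac12\prod_\ell(d_\ell+1)^{-1}$, and that remembering which of $m$ items have appeared takes exactly $m$ dimensions. Finally, allowing layers to renormalize admits the forward algorithm for hidden Markov models, but the Viterbi algorithm still cannot be approximated.
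\end{abstract}

\section{Introduction}

Many recurrent models now keep the nonlinearity out of the recurrence.
\cite{gu} and \cite{yang} update the state by an affine map whose coefficients depend on the input, and place nonlinear maps only between layers.
\cite{wangxue} asked whether such layerwise nonlinearity is enough, and they and \cite{orvieto} proved universality for sequences of a fixed length.
\cite{cirone} proved universality of dense input-dependent transitions on a bounded time interval.
\cite{boyd} and \cite{grigoryeva} obtained approximation that is uniform in time, for targets with fading memory.
In the other direction, \cite{wangli} showed that time-invariant models have exponentially decaying memory when the approximation must survive perturbation of the weights.
\cite{illusion}, \cite{sarrof} and \cite{grazzi} found limitations of diagonal or spectrally restricted transitions at limited precision. Their examples are finite automata, which a single dense layer simulates exactly.
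\cite{merrill26} separated dense linear from nonlinear recurrences under complexity assumptions.
\cite{jelassi} and \cite{arora} bounded the ability to recall by counting the bits in the state.
These results leave open whether deep, dense, real-valued linear recurrences can follow, for all time, a nonlinear recurrence that is stable but does not forget. This paper answers that question.

Throughout, inputs $u_1,u_2,\dots$ are taken from a compact subset $U$ of a Euclidean space.

\begin{definition}[Target]
A \emph{target} consists of a compact set $Z\subset\R^n$, a point $z_0\in Z$ and continuous maps $G_u\colon Z\to Z$ for $u\in U$. Its state is $z_t=G_{u_t}(z_{t-1})$.
\end{definition}

\begin{definition}[Linear Recurrent Network]\label{def:lrnn}
A \emph{linear recurrent network} (LRNN) with $L$ layers of dimensions $d_1,\dots,d_L\ge1$ has a state $x=(x^1,\dots,x^L)$ with $x^\ell\in\R^{d_\ell}$, an initial state $x_0$, the update
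\begin{align}\label{eq:lrnn}
x^\ell_t=A_\ell(u_t,x^{<\ell}_{t-1})\,x^\ell_{t-1}+b_\ell(u_t,x^{<\ell}_{t-1}),\qquad x^{<\ell}=(x^1,\dots,x^{\ell-1}),
\end{align}
and the output $\varphi(x_t)$. The gates $A_\ell,b_\ell$ and the readout $\varphi$ are arbitrary continuous functions. The set of states reachable from $x_0$ is required to be bounded.
\end{definition}

\begin{remark}
The current lower state $x_t^{<\ell}$ is a continuous function of $(u_t,x^{<\ell}_{t-1})$. Hence \eqref{eq:lrnn} includes the usual stacking, with any feedforward networks between the layers. Short convolutions and skip connections to the readout are obtained by adding coordinates that copy.
\end{remark}

\begin{definition}[Uniform Error]
The \emph{uniform error} $\err$ of an LRNN on a target is the supremum of $|\varphi(x_t)-z_t|$ over all $t\ge0$ and all $u_1,\dots,u_t\in U$.
\end{definition}

Our principal target is the classical recurrent network
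\begin{align}\label{eq:rnn}
z_t=\sigma(Wz_{t-1}+u_t),\qquad z_0=0,\qquad \|W\|\le1,
\end{align}
where $\sigma$ clips each coordinate to $[-1,1]$. If $\|W\|<1$, then $z_t$ is nearly a function of the last few inputs, and a shift register with a nonlinear readout approximates it for all time \cite{boyd}. Networks meant to have long memory are deliberately placed on the boundary, with $W$ the identity \cite{le} or unitary \cite{arjovsky}. They remain stable, since two runs with the same inputs never move apart. But the fading memory theory no longer applies to them.

Our contribution is a complete answer for the family \eqref{eq:rnn}: the number of linear layers needed is one, two or infinite, according to the arithmetic of the eigenvalues of $W$. The lower bounds use no restriction on precision or on the structure of the matrices, and no complexity assumption. They come from one obstruction, which we measure exactly: each real coordinate of an LRNN can hold at most one bit of a running maximum. These bounds are proved by compactness, so they do not say at what length a given network first fails.

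Section \ref{sec:main} states the results and gives examples. Section \ref{sec:background} develops the two tools, compact semigroups and products of matrices. Section \ref{sec:results} proves the approximation results.

\subsection{Notation List}

\begin{description}
\item[$|\cdot|$, $|\cdot|_\infty$, $\|\cdot\|$] Euclidean, maximum and operator norms.
\item[$\e_i$, $c_+$] The $i$-th coordinate vector, and $\max\{c,0\}$.
\item[$X$, $E$] Closed reachable set and enveloping monoid. See Definition \ref{def:E}.
\item[$f'\le f$] The relation $ff'=f'f=f'$ between idempotents.
\item[$z\asymp z'$] The network confuses $z$ with $z'$. See Definition \ref{def:confused}.
\item[$H$] Real span of the real and imaginary parts of the eigenvectors of $W$ whose eigenvalues have modulus one.
\item[$\Pi$, $\Pi^\perp$] Orthogonal projections onto $H$ and $H^\perp$.
\item[$Q$] The map equal to $W$ on $H$ and to the identity on $H^\perp$.
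\item[$C$] A constant depending only on the given matrices, which may change between uses.
\end{description}

\section{Main Results and Examples}\label{sec:main}

Let $\varepsilon_L(W)$ be the infimum of the uniform error on \eqref{eq:rnn} over all LRNNs with $L$ layers of any dimensions. Our main result is the following trichotomy.

\begin{theorem}\label{thm:main}
Suppose $W$ is a real $n\times n$ matrix with $\|W\|\le1$; and $U\subset\R^n$ is compact and contains the ball of radius $2$ about the origin.
\begin{enumerate}
\item[(a)] If no eigenvalue of $W$ has modulus one, then $\varepsilon_1(W)=0$.
\item[(b)] If $W$ has eigenvalues of modulus one and all of them are roots of unity, then $\varepsilon_1(W)\ge1/(32\sqrt n)$ and $\varepsilon_2(W)=0$.
\item[(c)] If some eigenvalue of modulus one is not a root of unity, then $\varepsilon_L(W)\ge1$ for every $L$.
\end{enumerate}
\end{theorem}

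Part (a) is the classical fading memory case and is included for completeness.

\begin{example}
For $n=1$ and $W=1$, the target is a saturating counter. It can be approximated arbitrarily well by two layers, but not by one layer of any width. The same holds for $W=I$ in any dimension. $\square$
\end{example}

\begin{example}
Let $n=2$ and let $W$ be the rotation by $2\pi\theta$. Two layers approximate this two-neuron network when $\theta$ is rational. No LRNN does when $\theta$ is irrational. More generally, case (c) holds for Haar almost every rotation in dimension $n\ge2$. $\square$
\end{example}

The obstruction behind (c) is already visible in a single ReLU neuron,
\begin{align}\label{eq:max}
z_t=u_t+(z_{t-1}-u_t)_+=\max\{z_{t-1},u_t\},\qquad z_0=0,\quad U=[0,1].
\end{align}
\cite{wagstaff} showed that the maximum has no continuous sum decomposition whose dimension is independent of the length. Our second result gives the exact price of the maximum for deep gated recurrences.

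\begin{theorem}\label{thm:max}
The infimum of the uniform error on \eqref{eq:max}, over all LRNNs with layer dimensions $d_1,\dots,d_L$, equals
\begin{align}
\frac1{2\,(d_1+1)\cdots(d_L+1)}.
\end{align}
It is approached by networks whose matrices $A_\ell$ are diagonal with entries in $[0,1]$.
\end{theorem}

\begin{example}
Fix the total dimension $D$. The optimal error is $1/(2D+2)$ for one dense layer and $2^{-D-1}$ for $D$ scalar layers. No arrangement does better than the latter. Thus depth gives an exponential gain, while dense transitions give none. $\square$
\end{example}

Depth does not help when the things to be remembered are independent. Let $U=\{1,\dots,m\}$ and let $z_t\in\{0,1\}^m$ be the indicator vector of $\{u_1,\dots,u_t\}$. This target has finitely many states, so a nonlinear recurrence can keep it in one real coordinate.

\begin{theorem}\label{thm:set}
An LRNN with uniform error less than $1/2$ on this target has $d_1+\dots+d_L\ge m$. One diagonal layer of dimension $m$ has error zero.
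\end{theorem}

Some linear recurrences are unbounded and are read only after normalization. The main obstruction extends to them.

\begin{definition}[Normalized Layer]
A \emph{normalized layer} keeps a unit vector in $\R^{d_\ell}$ and replaces \eqref{eq:lrnn} by $x^\ell_t=A_\ell x^\ell_{t-1}/|A_\ell x^\ell_{t-1}|$, where $A_\ell=A_\ell(u_t,x^{<\ell}_{t-1})$. The denominator must be bounded away from zero over all inputs and reachable states.
\end{definition}

For instance, an unbounded sum $s_t=s_{t-1}+b_t$ that is read through $s_t/\sqrt{1+|s_t|^2}$ is a normalized layer in the variable $(s_t,1)/|(s_t,1)|$.

\begin{example}
In a three-state hidden Markov model or conditional random field, let $u_t(i,j)\in[-3,3]$ be the log-score of moving from $i$ to $j$ given the $t$-th observation. The forward and Viterbi recursions are
\begin{align}\label{eq:viterbi}
v_t(j)=\log\sum_i e^{v_{t-1}(i)+u_t(i,j)}\qquad\text{and}\qquad v_t(j)=\max_i\{v_{t-1}(i)+u_t(i,j)\},
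\end{align}
with $v_0=0$. In both, the differences $z_t=(v_t(j)-v_t(1))_{j=1}^3$ form a target with $|z_t|_\infty\le6$. One normalized layer computes the forward target exactly. $\square$
\end{example}

\begin{theorem}\label{thm:norm}
Suppose any of the layers may be normalized. Then Theorem \ref{thm:main}(c) remains true, and every network has uniform error at least $1/2$ on the Viterbi target in \eqref{eq:viterbi}.
\end{theorem}

\section{Background on Semigroups and Matrix Products}\label{sec:background}

\subsection{Compact Semigroups}

Fix a target and an LRNN. As in \cite{kouritzin}, we turn uniform approximation on a non-compact domain into a question on a compact space by closing up the range of the bounded features. The domain here is the set of input words, and we compactify their action as well, following \cite{ellis}. Maps act on the right, so $gh$ means first $g$ and then $h$.

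\begin{definition}[Enveloping Monoid, Attainable]\label{def:E}
Let $X$ be the closure of the set of reachable network states. Each input word, including the empty one, acts continuously on $X$ and on $Z$. The \emph{enveloping monoid} $E$ is the closure of these pairs of maps in the compact product space $X^X\times Z^Z$. A map from a subset $Y\subset Z$ to $Z$ is \emph{attainable} if it is the restriction to $Y$ of an element of $E$.
\end{definition}

\begin{proposition}
$E$ is closed under composition, and $h\mapsto gh$ is continuous for every $g\in E$. Compositions and pointwise limits of attainable maps are attainable.
\end{proposition}
\begin{proof}
The map $h\mapsto(xg)h$ is an evaluation, so $h\mapsto gh$ is continuous. If $w$ is a word, then $g\mapsto gw$ is continuous too, which gives $Ew\subset E$. Passing to limits in $w$ gives $gE\subset E$. The last statement follows because $E$ is compact.
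\end{proof}

We use the Ellis--Numakura lemma \cite[Theorem 2.5]{hindman}.

\begin{theorem}[Ellis--Numakura]\label{thm:EN}
A non-empty compact Hausdorff semigroup in which $h\mapsto gh$ is continuous for every $g$ contains an idempotent.
\end{theorem}

Its next consequence is the standard way of building chains of idempotents in Ramsey theory (see \cite{fk}).

\begin{lemma}\label{lem:below}
Suppose $f\in E$ is idempotent; and $T\subset E$ is a non-empty closed subsemigroup with $fT\subset T$ and $Tf\subset T$. Then $T$ contains an idempotent $f'\le f$.
\end{lemma}
\begin{proof}
The set $fT$ is a compact semigroup, so it contains an idempotent $g$, and $fg=g$. Put $f'=gf\in T$. Then $f'f'=g(fg)f=f'$ and $ff'=f'f=f'$.
\end{proof}

Elements of $E$ may be discontinuous, but they inherit the layered affine structure.

\begin{proposition}\label{prop:affine}
Suppose $p_1,\dots,p_k\in X$ agree in the layers below $\ell$; and $g\in E$. Then $p_1g,\dots,p_kg$ agree in those layers. Moreover, $\sum c_j=0$ and $\sum c_jp_j^\ell=0$ imply $\sum c_j(p_jg)^\ell=0$. Hence, on points with prescribed lower layers, $g$ acts on layer $\ell$ by an affine map.
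\end{proposition}
\begin{proof}
Both assertions hold for words by \eqref{eq:lrnn}, and both pass to pointwise limits.
\end{proof}

\begin{definition}[Confused States]\label{def:confused}
Let $J\subset X\times Z$ be the closure of the set of pairs $(x_t,z_t)$ reached by a common input word. We write $z\asymp z'$ if $(x,z)\in J$ and $(x,z')\in J$ for some $x$.
\end{definition}

\begin{proposition}\label{prop:confused}
$J$ is invariant under $E$. If $z\asymp z'$, then $zg\asymp z'g$ for every $g\in E$, and $|z-z'|\le2\err$.
\end{proposition}
\begin{proof}
Words preserve $J$ by continuity, and their pointwise limits do because $J$ is closed. Continuity of $\varphi$ gives $|\varphi(x)-z|\le\err$ on $J$.
\end{proof}

\subsection{Products of Matrices}

Since $\|W\|\le1$, an eigenvector of $W$ with eigenvalue of modulus one is also an eigenvector of the adjoint. Hence $H$ and $H^\perp$ are both invariant, $W$ is orthogonal on $H$, and its spectral radius on $H^\perp$ is less than one. The matrix $Q$ is orthogonal and commutes with $W$. It has finite order exactly in cases (a) and (b) of Theorem \ref{thm:main}.

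The following is a special case of a theorem of \cite{veb}; see also \cite{meshulam}. We give a short proof.

\begin{lemma}\label{lem:bv}
Let $\mathcal N$ be a finite set of matrices. Suppose every finite trajectory $y_{k+1}=N_ky_k$ with $N_k\in\mathcal N$ satisfies $\sum|y_{k+1}-y_k|^2\le C|y_0|^2$. Then every such trajectory satisfies $\sum|y_{k+1}-y_k|\le C|y_0|$.
\end{lemma}
\begin{proof}
We use induction on the size of $\mathcal N$, the empty case being trivial. For $\mathcal M\subset\mathcal N$, let $|y|_{\mathcal M}$ be the distance from $y$ to the common fixed space of $\mathcal M$. This seminorm is equivalent to $\max_{N\in\mathcal M}|Ny-y|$. Subtracting a common fixed vector does not change the steps. So, for trajectories using only $\mathcal M$, we may put $|y_0|_{\mathcal M}$ in place of $|y_0|$ in the assumption, and also in the conclusion if $\mathcal M\neq\mathcal N$.

Cut a trajectory into segments, each ending as soon as it has used every matrix, and a remainder. All steps of a segment but the last use a proper subfamily. Hence a segment starting at $y$ has length at most $C|y|_{\mathcal N}$, and the same holds for the remainder.

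Let $\mu$ be the largest step of a segment starting at $y$, and list the matrices as $N^1,N^2,\dots$ in order of first use. Suppose $|N^iy-y|\le C\mu$ for all $i<j$. By the induction hypothesis, the point $y'$ where $N^j$ is first used has $|y'-y|\le C\mu$. Since $|N^jy'-y'|\le\mu$, we get $|N^jy-y|\le C\mu$. It follows that $|y|_{\mathcal N}\le C\mu$.

Let $s_i$ be the value of $|\cdot|_{\mathcal N}$ at the start of the $i$-th segment. The assumption now gives $\sum_{i\ge j}s_i^2\le Cs_j^2$ for every $j$. These tails therefore decrease geometrically, and $\sum s_i\le Cs_1$. So the segments have total length at most $C|y_0|$. The remainder then starts at a point of norm at most $C|y_0|$, which completes the proof.
\end{proof}

\begin{proposition}\label{prop:adjoint}
Suppose $Q$ has finite order; $D_1,\dots,D_T$ are diagonal with entries in $[0,1]$; and $y_{t-1}=W^\top D_ty_t$ for $1\le t\le T$. Then
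\begin{align}\label{eq:adjoint}
\sum_{t=1}^T\Big(|(I-D_t)y_t|+|\Pi^\perp y_t|\Big)\le C|y_T|.
\end{align}
\end{proposition}
\begin{proof}
For fixed $y_T$, the left side is convex in each $D_t$ separately, so we may assume all entries are $0$ or $1$. Put $M=W^\top Q$. This is the identity on $H$ and has spectral radius less than one on $H^\perp$. The vectors $Q^{-t}y_t$, read backwards in $t$, form a trajectory of the finite family $\{MP\}$, where $P$ ranges over the orthogonal projections $Q^{-t}DQ^t$ with $D$ a diagonal $0$--$1$ matrix.

Consider any trajectory $w_{k+1}=MP_kw_k$ of this family. Pythagoras and $\|M\|\le1$ give $\sum|(I-P_k)w_k|^2\le|w_0|^2$. Next,
\[
\Pi^\perp w_{k+1}=M\Pi^\perp w_k-M\Pi^\perp(I-P_k)w_k ,
\]
and $\sum_k\|M^k\Pi^\perp\|<\infty$. So Young's convolution inequality gives $\sum|\Pi^\perp w_k|^2\le C|w_0|^2$. As $w_{k+1}-w_k=(M-I)\Pi^\perp w_k-M(I-P_k)w_k$, Lemma \ref{lem:bv} applies.

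Finally, $MPw=w$ forces $|Pw|=|w|$, hence $Pw=w$ and $w\in H$. Comparing kernels of seminorms yields $|(I-P)w|+|\Pi^\perp w|\le C|MPw-w|$, and \eqref{eq:adjoint} follows.
\end{proof}

The next result says that clipping at slightly wrong places causes no drift. It is an analogue for \eqref{eq:rnn} of the Lipschitz continuity of polyhedral Skorokhod maps \cite{dupuis}. We use that $\sigma(a)-\sigma(a')=D(a-a')$ for some diagonal $D$ with entries in $[0,1]$.

\begin{proposition}\label{prop:stable}
Suppose $Q$ has finite order; $|\zeta_0|\le\delta$; and $\zeta_t=W\zeta_{t-1}+u_t+r_t+s_t$ for $1\le t\le T$, where
\begin{enumerate}
\item $s_t\in H^\perp$, $|s_t|\le\delta$ and $|\zeta_t|_\infty\le1+\delta$;
\item $r_{t,i}>0$ implies $\zeta_{t,i}\le-1+\delta$, and $r_{t,i}<0$ implies $\zeta_{t,i}\ge1-\delta$.
\end{enumerate}
Then $|\zeta_T-z_T|\le C\delta$, where $z_t$ follows \eqref{eq:rnn} and $C$ depends only on $W$.
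\end{proposition}
\begin{proof}
Let $c_{t,i}$ be $\zeta_{t,i}+1$, $\zeta_{t,i}-1$ or $\zeta_{t,i}-\sigma(\zeta_{t,i})$, according as $r_{t,i}$ is positive, negative or zero. Then $|c_t|_\infty\le\delta$ and $\zeta_t=c_t+\sigma(W\zeta_{t-1}+u_t+s_t-c_t)$. So $\Delta_t=\zeta_t-z_t$ satisfies
\[
\Delta_t=D_tW\Delta_{t-1}+(I-D_t)c_t+D_ts_t
\]
for diagonal $D_t$ with entries in $[0,1]$. Take a unit vector $y_T$ and define $y_t$ as in Proposition \ref{prop:adjoint}. Then
\[
\ip{\Delta_T}{y_T}=\ip{\Delta_0}{y_0}+\sum_{t=1}^T\Big(\ip{c_t-s_t}{(I-D_t)y_t}+\ip{s_t}{\Pi^\perp y_t}\Big)\le C\delta. \qedhere
\]
\end{proof}

\section{Uniform Approximation Results}\label{sec:results}

\subsection{The Collision Lemma}

An LRNN cannot distinguish all members of a long chain of operations that absorb one another.

\begin{lemma}\label{lem:collision}
Suppose $K\ge\prod_\ell(d_\ell+1)$; $Y\subset Z$; and $P_0,\dots,P_K\colon Y\to Y$ are attainable and satisfy $P_iP_j=P_{\max\{i,j\}}$ for all $i,j$. If $z,z'\in Y$ and $z\asymp z'$, then $zP_j\asymp z'P_{j+1}$ for some $j<K$.
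\end{lemma}
\begin{proof}
The elements of $E$ that restrict to $P_j$ form a non-empty closed subsemigroup $T_j$. It is preserved by multiplication by $T_{j-1}$ on either side. Theorem \ref{thm:EN} and Lemma \ref{lem:below} give idempotents $f_0\ge f_1\ge\dots\ge f_K$ with $f_j\in T_j$. Choose $x$ with $(x,z),(x,z')\in J$ and put $p_j=xf_j$. Then
\begin{align}\label{eq:chain}
p_jf_i=p_{\max\{i,j\}}.
\end{align}
Since $(p_j,zP_j)$ and $(p_{j+1},z'P_{j+1})$ lie in $J$, it is enough to find $j$ with $p_j=p_{j+1}$.

Call a maximal interval of indices on which the $p_j$ agree in layers $1,\dots,\ell$ an \emph{$\ell$-run}. Fix an $(\ell-1)$-run $I$, and put $v_j=p_{j+1}^\ell-p_j^\ell$ whenever $j,j+1\in I$. Suppose $\sum_jc_jv_j=0$. For each $i\in I$, Proposition \ref{prop:affine} with $g=f_i$ and \eqref{eq:chain} give $\sum_{j\ge i}c_jv_j=0$. Subtracting consecutive equations shows $c_jv_j=0$ for every $j$. So the non-zero $v_j$ are linearly independent, and $I$ splits into at most $d_\ell+1$ $\ell$-runs.

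Consequently, the $K+1$ indices form at most $\prod_\ell(d_\ell+1)\le K$ $L$-runs. One of these contains two indices.
\end{proof}

\subsection{Running Maxima and Sets}

\begin{proof}[Proof of Theorem \ref{thm:max}]
Put $K=\prod_\ell(d_\ell+1)$. Apply Lemma \ref{lem:collision} with $Y=[0,1]$, $P_j=G_{j/K}$ and $z=z'=0$. It gives $j/K\asymp(j+1)/K$ for some $j$, so $\err\ge1/(2K)$.

For the converse, layer $\ell$ will hold the $\ell$-th digit of the maximum. Randomized rounding makes the gates continuous. Fix $0<\eta<1/K$ and define a random level $\xi(u)\in\{0,\dots,K-1\}$ as follows. It is $0$ on $[0,1/K]$. For $1\le m<K$, it is $m$ on $[m/K+\eta,(m+1)/K]$, and on $[m/K,m/K+\eta]$ its law moves linearly from the point mass at $m-1$ to that at $m$.

Let $M_t$ be the maximum of $0$ and independent draws $\xi(u_1),\dots,\xi(u_t)$. It only takes values that $\xi(z_t)$ can take. So $y_t=\mathbb EM_t$ satisfies
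\begin{align}\label{eq:maxerr}
\Big|\frac{y_t+1/2}K-z_t\Big|\le\frac1{2K}+\eta .
\end{align}
For $y\in[0,K-1]$, let $M(y)$ have mean $y$ and values in $\{\lfloor y\rfloor,\lceil y\rceil\}$. Then $M_t$ has the law of $M(y_t)$. Hence $y_t=F(u_t,y_{t-1})$, where $F(u,y)=\mathbb E\max\{M(y),\xi(u)\}$, with independent variables, is continuous.

Write each level in the mixed radix $(d_1+1,\dots,d_L+1)$, most significant digit first. Let $c^\ell(y)\in\R^{d_\ell}$ have as its $i$-th entry the probability that the $\ell$-th digit of $M(y)$ is at least $i$. We show that $x_t^\ell=c^\ell(y_t)$ obeys \eqref{eq:lrnn}. Since $y$ is a linear function of $c(y)$, \eqref{eq:maxerr} then finishes the proof.

Fix $\ell$, and call the integer formed by the first $\ell-1$ digits the prefix. The mean prefix $w(y)$ of $M(y)$ is a linear function of $c^{<\ell}(y)$. If $w=w(y)$ is an integer, then the prefix equals $w$ surely. Given $\xi(u)$, the indicator that the $\ell$-th digit is at least $i$ is then either kept or overwritten by a constant, in a manner depending only on $\xi(u)$ and $w$. Taking expectations,
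\[
c^\ell(F(u,y))=A(u,w)c^\ell(y)+b(u,w),
\]
where $A(u,w)$ is diagonal with entries in $[0,1]$ and continuous in $u$.

Extend $A$ to non-integer $w$ by linear interpolation. The continuous function $c^\ell(F(u,y))-A(u,w(y))c^\ell(y)$ depends on $y$ only through $w(y)$: we just saw this for integer values, and a non-integer value of $w(y)$ determines $y$. By compactness it is a continuous function $b(u,w(y))$. Extending $A$ and $b$ as constants in $w$ beyond its range gives the gates.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:set}]
The update $z_{t,i}=\mathbf 1[u_t\ne i]z_{t-1,i}+\mathbf 1[u_t=i]$ is already a diagonal layer.

For the lower bound, identify target states with sets. Each $g\in E$ acts on them by union with a set $c(g)$. The map $c$ is continuous and $c(gh)=c(g)\cup c(h)$. We show by induction on $\ell$ that there are a set $B$ with $|B|\le d_1+\dots+d_\ell$ and idempotents $f$ and $f_i\le f$, for $i\notin B$, such that
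\[
c(f)=B,\qquad c(f_i)=B\cup\{i\},\qquad x_0f\text{ and }x_0f_i\text{ agree in layers }1,\dots,\ell .
\]
If $\sum d_\ell<m$, the case $\ell=L$ gives $B\asymp B\cup\{i\}$ for some $i\notin B$, so $\err\ge1/2$.

For $\ell=0$, let $B=\emptyset$, let $f$ be the identity, and use Theorem \ref{thm:EN}. Given the data for $\ell$, let $X'$ be the set of points of $X$ that agree with $x_0f$ in the first $\ell$ layers. The elements of $E$ that map $X'$ into itself form a closed semigroup $T$. By Proposition \ref{prop:affine}, it contains $f$ and every $f_i$, and it acts by affine maps on the affine hull of $\{x^{\ell+1}:x\in X'\}$. Call the dimension of the image of such a map its rank.

Suppose some $f_i$ has smaller rank than $f$. Replace $B$ by $B'=B\cup\{i\}$ and $f$ by $f_i$. For $j\notin B'$, the closed semigroup $\{g\in T:c(g)=B'\cup\{j\}\}$ contains $f_if_j$. So Lemma \ref{lem:below} supplies a new $f_j$ in it, below the new $f$. The new point $x_0f$ is still in $X'$. The rank of $f$ has dropped, so this happens at most $d_{\ell+1}$ times.

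When it stops, every $f_i\le f$ has the same rank as $f$. Comparable affine idempotents of equal rank coincide. Hence $x_0f_i=(x_0f)f_i$ and $x_0f=(x_0f)f$ also agree in layer $\ell+1$.
\end{proof}

\subsection{Lower Bounds for Nonexpansive Networks}

The target is now \eqref{eq:rnn}, with $Z=[-1,1]^n$ and $H\ne\{0\}$. Let $\mathcal G$ be the closure of the powers of $W|_H$. It is a compact group of orthogonal maps, and each of its elements is a limit of powers with exponents tending to infinity.

\begin{lemma}\label{lem:moves}
The following maps are attainable.
\begin{enumerate}
\item $z\mapsto R\,\Pi z$ on $\{z\in\R^n:|z|\le1\}$, for $R\in\mathcal G$.
\item $z\mapsto z+a$ on $\{z\in H:|z|\le1,\ |z+a|\le1\}$, for $a\in H$.
\item $P_{\alpha,c}\colon z\mapsto z+(c-\ip z\alpha)_+\alpha$ on $\{z\in H:|z|+(c-\ip z\alpha)_+\le1\}$, for $c\in[0,1]$ and $\alpha\in\mathcal G\nu$, where $\nu=\Pi\e_i/|\Pi\e_i|$ for any $i$ with $\Pi\e_i\ne0$.
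\end{enumerate}
\end{lemma}
\begin{proof}
(1.) On the unit ball, the input $0$ acts as $W$ without clipping. Take limits of its powers.

(2.) Apply (1.) with $R=(W|_H)^{-1}$ and then the input $a$.

(3.) Conjugating by (1.), we may take $\alpha=\nu$. Put $\kappa=|\Pi\e_i|$, so that $z_i=\kappa\ip z\nu$ for $z\in H$. Put also $u=-(1+\kappa c)\e_i$ and $z^+=z+\kappa(c-\ip z\nu)_+\e_i$. Then $|u|\le2$ and $|z^+|\le1$. Applying $(W|_H)^{-1}$ and then the input $u$ gives $\sigma(z+u)=z^++u$. The input $-Wu$ next gives $Wz^+$, and (1.) turns this into
\[
\Pi z^+=z+\kappa^2(c-\ip z\nu)_+\nu .
\]
This map does not increase $|z|+(c-\ip z\nu)_+$, so it can be iterated. Its iterates converge to $P_{\nu,c}$.
\end{proof}

Each use of the collision lemma creates a small confusion. When the available directions form a continuum, each new confusion can be made orthogonal to the old one, and they add up.

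\begin{proof}[Proof of Theorem \ref{thm:main}(c)]
Here $\mathcal G$ is an infinite compact Lie group, so its identity component $\mathcal G_0$ is non-trivial. The vectors $\Pi\e_i$ span $H$, so some $\nu$ as in Lemma \ref{lem:moves} is not fixed by $\mathcal G_0$. Its orbit $O=\mathcal G_0\nu$ is compact, connected and has more than one point. Let $V$ be the span of $O$. Choose $\kappa_0>0$ such that $\max_{\alpha\in O}|\ip\Delta\alpha|\ge\kappa_0|\Delta|$ for all $\Delta\in V$. Fix $K$ as in Lemma \ref{lem:collision}.

We claim that if $\Delta\in V$, $\Delta\asymp-\Delta$, $\alpha\in O$ is orthogonal to $\Delta$, $s>0$ and $|\Delta|+2Ks\le1$, then
\begin{align}\label{eq:grow}
\Delta+s\alpha\asymp-(\Delta+s\alpha)\qquad\text{and}\qquad\Delta-s\alpha\asymp-(\Delta-s\alpha).
\end{align}
Indeed, Lemma \ref{lem:collision} applies to $Y=\{\pm\Delta+2js\alpha:0\le j\le K\}$ and $P_j=P_{\alpha,2js}$. It gives $-\Delta+2js\alpha\asymp\Delta+2(j+1)s\alpha$ for some $j$. Translating by $-(2j+1)s\alpha$ proves the first relation. Exchanging $\Delta$ and $-\Delta$ proves the second.

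Call $\Delta\in V$ \emph{good} if $0<|\Delta|<1$, $\Delta\asymp-\Delta$, and $\Delta$ is orthogonal to some member of $O$. A good vector exists. To see this, note that $0\asymp0$, so \eqref{eq:grow} gives $s\nu\asymp-s\nu$ for small $s$. Take $\alpha\in O\setminus\{\pm\nu\}$ and $c=s|\ip\nu\alpha|$. Applying $P_{\alpha,c}$ and translating by $-c\alpha$ shows that $s(\nu-\ip\nu\alpha\alpha)$ is good.

Now let $\Delta$ be good and orthogonal to $\alpha\in O$, and set
\[
s=\min\Big\{\kappa_0|\Delta|,\ \frac{1-|\Delta|}{2K}\Big\}.
\]
After replacing $\Delta$ by $-\Delta$ if necessary, some $\alpha'\in O$ has $\ip\Delta{\alpha'}\ge s$. Then $\Delta'=\Delta-s\alpha$ satisfies $\ip{\Delta'}\alpha<0\le\ip{\Delta'}{\alpha'}$. Since $O$ is connected, $\Delta'$ is orthogonal to a member of $O$. By \eqref{eq:grow} it is good, and $|\Delta'|^2=|\Delta|^2+s^2$.

Iterating gives good vectors whose norms increase to $1$, because at any smaller limit $s$ would stay bounded away from zero. Proposition \ref{prop:confused} gives $\err\ge|\Delta|$ for each of them.
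\end{proof}

A single layer fails for a different reason: a small translation acts on its lasting memory as a recurrent map.

\begin{proposition}\label{prop:one}
If $H\ne\{0\}$, then $\varepsilon_1(W)\ge1/(32\sqrt n)$.
\end{proposition}
\begin{proof}
Let the layer have dimension $d$. By Proposition \ref{prop:affine}, $E$ acts by affine maps on the affine hull $\mathbb A$ of $X$. Rank again means the dimension of the image. Fix a unit vector $\nu\in H$, and put $s=1/(2d+4)$ and $r_j=1-js\ge1/2$ for $1\le j\le d+2$. Let $T_j\subset E$ be the closed semigroup of elements that fix every point of $[-r_j,r_j]\nu\subset Z$, and let $m_j$ be the least rank in $T_j$. The $m_j$ are non-increasing and lie in $\{0,\dots,d\}$, so $m_j=m_{j+1}$ for some $j$. The elements of $T_j$ of rank $m_j$ form a closed semigroup, which contains an idempotent $f$.

Let $\tau_\pm\in E$ realize the translations by $\pm s\nu$ of Lemma \ref{lem:moves}, and put $g_\pm=f\tau_\pm f$. Then $g_+g_-\in T_{j+1}$. Both $g_\pm$ map the bounded set $Xf$ into itself. So on its affine hull $\mathbb Af$ they have bounded powers, and their determinants have modulus at most one. If $|\det g_+|<1$, then a limit point of the powers of $g_+g_-$ would be an element of $T_{j+1}$ of rank less than $m_j$, which is impossible. Hence $|\det g_+|=1$.

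The matrix of $g_+$ on $\mathbb Af$ in homogeneous coordinates is therefore diagonalizable with eigenvalues of modulus one. So $g_+^k$ tends to the identity of $\mathbb Af$ along a sequence $k\to\infty$. Along it, $x_0g_+^k\to x_0f$, and we may assume that the target states $0g_+^k$ converge to some $z$. Since $f$ fixes the target state $0$, we have $z\asymp0$.

It remains to bound $|z|$ from below. On the cube $Z$, the map $g_+$ is a pointwise limit of nonexpansive maps. So it is nonexpansive and has a fixed point $z^*$, and $|0g_+^k-z^*|$ is non-increasing in $k$. Moreover, $0g_+^k=ks\nu$ for $k\le d+2$. Comparing $k=d+1$ with $k=d+2$ gives $\ip{z^*}\nu\ge(1-s)/2\ge3/8$. Therefore
\[
|z-z^*|^2\le|\nu/2-z^*|^2\le|z^*|^2-1/8 .
\]
It follows that $\ip z{z^*}\ge1/16$, so $|z|\ge1/(16\sqrt n)$. Now apply Proposition \ref{prop:confused}.
\end{proof}

\subsection{Approximation by One and Two Layers}

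\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Here $\Pi^\perp=I$. In Proposition \ref{prop:adjoint} we have $|y_0|\le|y_t|$, so $\|D_TW\cdots D_1W\|\le C/T$. Thus $z_t$ is within $2C\sqrt n/T$ of the state obtained by running only the last $T$ inputs from $0$. The latter is a continuous function of a shift register that starts at zero.
\end{proof}

For the rest of this subsection, $H\ne\{0\}$ and $Q^p=I$. The first layer will integrate the inputs exactly on a torus, and the second will record the effect of clipping in a finite set. This requires rounding. Rounding errors in $H$ need not decay, so we must be able to blame each one on an earlier clipping in the same direction.

Fix $0<\delta\le1/4$ and $\eta=\delta/(2n^2)$, and let $q=\dim H$. Let $\mathcal A$ be the finite set of non-zero vectors $Q^{-t}\Pi\e_i$. They span $H$ and have norm at most one. For an ordered basis $B=(\beta_1,\dots,\beta_q)$ taken from $\mathcal A$, let $\Lambda_B=\eta\Z\beta_1+\dots+\eta\Z\beta_q$. Let $\Gamma$ be a lattice in $H^\perp$ that comes within $\delta/2$ of every point of $H^\perp$.

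\begin{definition}[Insertion]
Let $a\in\Lambda_B$, $\alpha\in\mathcal A$ and $c\in\R$. Let $k$ be the least index with $\alpha\in\operatorname{span}(\beta_1,\dots,\beta_k)$, and put
\[
B'=(\beta'_1,\dots,\beta_q')=(\alpha,\beta_1,\dots,\beta_{k-1},\beta_{k+1},\dots,\beta_q).
\]
An \emph{insertion} of $(c,\alpha)$ replaces $(B,a)$ by a pair $(B',a')$ with
\begin{align}\label{eq:insert}
a'=a+c\alpha+\sum_{j\le k}\epsilon_j\beta_j'\in\Lambda_{B'},\qquad|\epsilon_j|\le\eta .
\end{align}
We say that $\epsilon_j$ is \emph{charged} to the $j$-th entry of $B'$.
\end{definition}

The first $k$ entries of $B$ and $B'$ span the same space and their other entries agree. So every vector has the same coordinates beyond the $k$-th in both bases. In particular, rounding the first $k$ coordinates always gives an insertion with $|\epsilon_j|\le\eta/2$. An entry is charged only when it enters the list or moves one place to the right, and it never moves left. Hence each entry is charged at most $q$ times before it leaves the list.

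\begin{definition}[Configuration, Legal Move]
A \emph{configuration} is a triple $(B,a,b)$ with $a\in\Lambda_B$ and $b\in\Gamma$. Its \emph{estimate} at $(j,S)\in\Z/p\Z\times H$ is $\hat z=Q^j(S+a)+b$. Given an input $u$, put $v=W\hat z+u$. A \emph{legal move} at $(j,S,u)$ has three steps.
\begin{enumerate}
\item Choose $\rho\in\R^n$ so that, for each $i$, either $\rho_i=0$ and $|v_i|\le1+2\delta$, or $|\rho_i|\ge\delta$ and $|v_i+\rho_i+\operatorname{sgn}\rho_i|\le\delta$.
\item For each $i$ with $\rho_i\ne0$ and $\Pi\e_i\ne0$, in increasing order, insert $(\rho_i,Q^{-j-1}\Pi\e_i)$.
\item Replace $b$ by a point of $\Gamma$ within $\delta$ of $\Pi^\perp(v+\rho)$.
\end{enumerate}
The \emph{canonical move} takes $\rho_i=0$ if $|v_i|\le1+\delta$ and $\rho_i=\sigma(v_i)-v_i$ otherwise. It makes fixed choices with $|\epsilon_j|\le\eta/2$ in step 2 and with error at most $\delta/2$ in step 3.
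\end{definition}

Given inputs, put $S_t=\sum_{s\le t}Q^{-s}\Pi u_s$. A \emph{legal run} starts from a fixed basis and $a=b=0$, and at time $t$ makes a legal move at $(t-1,S_{t-1},u_t)$. Write $\hat z_t$ for the estimate of its $t$-th configuration at $(t,S_t)$.

\begin{lemma}\label{lem:legal}
Every legal run satisfies $|\hat z_t|_\infty\le2$ and $|\hat z_t-z_t|\le C\delta$ for all $t$.
\end{lemma}
\begin{proof}
Let $R_t$ be the sum of all the terms $\epsilon_j\beta_j'$ added at time $t$, so $|R_t|\le nq\eta\le\delta/2$. The definitions give
\begin{align}\label{eq:hat}
\hat z_t=W\hat z_{t-1}+u_t+\rho_t+Q^tR_t+s_t,\qquad s_t\in H^\perp,\quad|s_t|\le\delta .
\end{align}
Hence $|\hat z_t|_\infty\le1+4\delta\le2$.

Stop the run at a time $T$. Let $\kappa_{t,i}$ be the sum of all charges ever made to the entry inserted for coordinate $i$ at time $t$, or zero if there is no such entry. Then $|\kappa_{t,i}|\le q\eta<\delta$, so $r_t=\rho_t+\kappa_t$ has the same signs and zeros as $\rho_t$. For each entry in the list at the end of time $t$, multiply its vector by the sum of its later charges, and let $\omega_t\in H$ be the total. Then $|\omega_t|\le q^2\eta\le\delta/2$ and
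\[
\omega_t=\omega_{t-1}+Q^{-t}\Pi\kappa_t-R_t .
\]
By \eqref{eq:hat}, the corrected sequence $\zeta_t=\hat z_t+Q^t\omega_t$ satisfies
\[
\zeta_t=W\zeta_{t-1}+u_t+r_t+(s_t-\Pi^\perp\kappa_t).
\]
The last term lies in $H^\perp$ and has norm at most $2\delta$. Also, $|\zeta_0|\le\delta/2$, and $\zeta_t$ is within $2\delta$ of $W\hat z_{t-1}+u_t+\rho_t$. By step 1 of the legal move, Proposition \ref{prop:stable} applies with $4\delta$ in place of $\delta$. Since $\omega_T=0$, it gives $|\hat z_T-z_T|\le C\delta$.
\end{proof}

It remains to carry out legal runs with continuous gates. We let the second layer hold a probability vector on a finite set, as in Ulam's method \cite{ulam}.

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
The lower bound is Proposition \ref{prop:one}. For the upper bound, choose an integer $N$ so that all non-zero vectors of all the lattices $N\Lambda_B$ have norm greater than $6\sqrt n$. The \emph{label} of a configuration is $(B,\ a\bmod N\Lambda_B,\ b)$. We keep the finitely many labels with $|b|\le3\sqrt n$. At a given $(j,S)$, each label belongs to at most one configuration with $|\hat z|_\infty\le3$, which we call its \emph{representative}. Choose $0<\gamma\le\delta/4$ so small that vectors in $H$ of norm at most $2\gamma$ have all coordinates at most $\eta/2$ in modulus, in every basis $B$.

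\emph{First layer.} Its state $x^1_t$ encodes $t\bmod p$ and the points $S_t\bmod N\Lambda_B$ for all $B$. Embed each torus $H/N\Lambda_B$ as a product of circles. Take $p$ copies of the ambient space, of which only copy $t\bmod p$ is non-zero. The input $u$ moves copy $j$ to copy $j+1$ and rotates the circles so as to add $Q^{-j-1}\Pi u$. This is an orthogonal matrix that depends continuously on $u$ alone.

By compactness, there are finitely many samples $(j_\mu,S^\mu,u^\mu)$ and a continuous partition of unity $\{\psi_\mu\}$, on the product of $U$ with the closure of the reachable first-layer states, with the following property. If $\psi_\mu(u,x_t^1)>0$, then $j_\mu=t\bmod p$, $|u-u^\mu|\le\gamma$, and for every $B$ there is $\tau_B$ with
\begin{align}\label{eq:tau}
\tau_B\in N\Lambda_B,\qquad|S_t-S^\mu-\tau_B|\le\gamma .
\end{align}
Extend the $\psi_\mu$ continuously to the whole space.

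\emph{Second layer.} Let $T_\mu$ be the $0$--$1$ matrix of the following map on labels. Take the representative at $(j_\mu,S^\mu)$, make the canonical move with input $u^\mu$, and return the new label. A label without a representative is left unchanged. Start $x^2$ at the point mass on the initial label and set
\[
x^2_{t+1}=\sum_\mu\psi_\mu(u_{t+1},x^1_t)\,T_\mu\,x^2_t .
\]
This is always a probability vector.

We claim that every label in the support of $x_t^2$ is the label at time $t$ of a legal run. Suppose $(B,a,b)$ ends a legal run at time $t$, and $\psi_\mu(u_{t+1},x^1_t)>0$. By \eqref{eq:tau}, the estimate of $(B,a+\tau_B,b)$ at the sample is within $\gamma$ of $\hat z_t$. So this configuration is the representative of the label. Follow its canonical move, and subtract $\tau_{B'}$ from the lattice point whenever the current basis is $B'$. This changes no labels. We check that it gives a legal move from $(B,a,b)$ at $(t,S_t,u_{t+1})$.

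The vector $v$ differs from its value at the sample by at most $2\gamma\le\delta/2$, so steps 1 and 3 remain legal. In an insertion from a basis $B'$ to a basis $B''$, equation \eqref{eq:insert} acquires the extra term $\tau_{B'}-\tau_{B''}$. This has norm at most $2\gamma$, so its coordinates in $B''$ are at most $\eta/2$ in modulus. Those beyond the $k$-th lie in $\eta\Z$, so they vanish. Step 2 is therefore legal as well, and the claim follows by induction.

\emph{Readout.} Let $o_\mu(\lambda)$ be the estimate of the representative of the label $\lambda$ at $(j_\mu,S^\mu)$, or zero if there is none. Put
\[
\varphi(x)=\sum_{\mu,\lambda}\psi_\mu(0,x^1)\,x^2(\lambda)\,o_\mu(\lambda).
\]
By the claim and \eqref{eq:tau}, $\varphi(x_t)$ is a convex combination of points within $\gamma$ of estimates $\hat z_t$ of legal runs. Lemma \ref{lem:legal} gives $\err\le C\delta+\gamma$, where $C$ depends only on $W$. Since $\delta$ was arbitrary, $\varepsilon_2(W)=0$.
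\end{proof}

\subsection{Normalized Layers}

With normalized layers, words still act continuously on $X$. Everything in Section 3.1 remains valid, except that the action on a normalized layer is a limit of projective maps instead of an affine map.

\begin{lemma}\label{lem:proj}
Lemma \ref{lem:collision} holds for networks with normalized layers, if the factor $d_\ell+1$ is replaced by $2d_\ell-1$ for each such layer.
\end{lemma}
\begin{proof}
Keep the notation of that proof. Let layer $\ell$ be normalized, let $I$ be an $(\ell-1)$-run, and put $y_j=p_j^\ell$. We must show that $I$ splits into at most $2d_\ell-1$ $\ell$-runs.

For $i\in I$, consider the family $\{y_j:j\in I,\ j\ge i\}$. Link two members if they lie in a common minimal linearly dependent subfamily. Let $\Phi_i$ be twice the dimension of the span of the family, minus the number of its connected components. Then $1\le\Phi_i\le2d_\ell-1$.

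Choose a sequence of words converging to $f_i$ on the finitely many points $p_j$. On those with $j\in I$, each word acts in layer $\ell$ by a common matrix $A$ followed by normalization. By \eqref{eq:chain}, $Ay_j=\lambda_j(y_j+o(1))$ for $j\ge i$, with $\lambda_j>0$. If $\sum c_jy_j=0$ is a minimal dependence among these vectors, then $\sum c_j\lambda_j(y_j+o(1))=0$. Divide by the largest $\lambda_j$ that occurs. As a minimal dependence is unique up to scale, all the ratios of these $\lambda_j$ tend to one. Hence a positive multiple of $A$ tends to the identity on the span of any one component.

Now suppose $i-1\in I$. If $y_{i-1}=y_i$, then $\Phi_{i-1}=\Phi_i$. Otherwise $f_i$ moves $y_{i-1}$ to $y_i$, so $y_{i-1}$ is not in the span of a single component. Adding it to the family either raises the dimension by one and creates one component, or keeps the dimension and joins at least two components. In both cases $\Phi_{i-1}\ge\Phi_i+1$. This can happen at most $2d_\ell-2$ times.
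\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:norm}]
The proof of Theorem \ref{thm:main}(c) used the form of the layers only through Lemma \ref{lem:collision}. It applies unchanged with $K$ as in Lemma \ref{lem:proj}.

For the Viterbi target, define two inputs for each $a\in[0,1]$, with all unlisted entries equal to $-3$. The first has zero diagonal and $u(2,3)=a$. The second has $u(1,1)=0$ and $u(3,2)=u(3,3)=-a$. For $s,m\in[0,1]$, they send $(0,s,s+m)$ to
\[
(0,\ s,\ s+\max\{m,a\})\qquad\text{and}\qquad(0,\ s+m-a,\ s+m-a),
\]
respectively. Suppose $(0,0,0)\asymp(0,s,s)$ with $0\le s\le1-1/K$. Lemma \ref{lem:proj}, applied to the first inputs with $a=0,1/K,\dots,1$, gives
\[
(0,0,j/K)\asymp(0,\ s,\ s+(j+1)/K)
\]
for some $j<K$. The second input with $a=j/K$ then gives $(0,0,0)\asymp(0,s+1/K,s+1/K)$. Starting from $s=0$, after $K$ rounds we have $(0,0,0)\asymp(0,1,1)$. So $\err\ge1/2$ by Proposition \ref{prop:confused}.
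\end{proof}

\end{document}
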